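\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\Bp}{B^{\perp}}
\newcommand{\Xopt}{X_{\mathrm{opt}}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pdet}{p_{\mathrm{det}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Sample Sizes for Approximate Leverage Score Sketching\\ of Matrix Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

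\begin{document}
\maketitle

\begin{abstract}
We determine how many rows must be drawn from an approximate leverage score
distribution in order to minimize $\|AX-B\|_F^2$, with $A\in\R^{N\times r}$,
to within a factor $1+\eps$ with probability $1-\delta$.
Larsen and Kolda showed that
$(r/\beta)\max\{20.91\ln(2r/\delta),\,4/(\eps\delta)\}$ rows are enough, where
$\beta\in(0,1]$ is the quality of the scores.
We show that reweighting the sampled rows lowers this number to
$(1+o(1))(r/\beta)\max\{\ln(r/\delta),\,2\ln(1/\delta)/\eps\}$
as $\eps,\delta\to0$, uniformly in $r$ and $\beta$, and that no algorithm can use fewer draws.
If the optimal residual has stable rank $\rho$, the second term drops to
$O((1+\ln(1/\delta)/\rho)/\eps)$, which is again optimal.
Without reweighting, the exact answer is
$(1+o(1))(r/\beta)\max\{\ln(r/\delta),\,1/(\eps\delta)\}$.
Including rows of total probability $\pdet$ deterministically multiplies each upper bound by $1-\pdet$.
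\end{abstract}

\section{Introduction}

A tall least squares problem $\min_X\|AX-B\|_F^2$ can be solved approximately from a
small random sample of its rows. We call $X$ \emph{$\eps$-accurate} if
\[
  \|AX-B\|_F^2\le(1+\eps)\|A\Xopt-B\|_F^2,
\]
where $\Xopt$ is the minimizer. Suppose that $A$ has $r$ columns and that rows are drawn
independently, each with probability at least $\beta/r$ times its leverage score.
Larsen and Kolda~\cite{LK} proved that the solution of the sampled problem is
$\eps$-accurate with probability $1-\delta$ when the number of draws is
\begin{equation}\label{eq:LK}
  s=\frac r\beta\max\Big\{C\ln\frac{2r}\delta,\ \frac4{\eps\delta}\Big\},
  \qquad C\approx20.908 .
\end{equation}

We keep their assumptions and their sampling scheme, and we find the optimal
replacement for \eqref{eq:LK}. Let $\rho\ge1$ be any lower bound on the stable rank of the
optimal residual; $\rho=1$ is always allowed. For every $\eta\in(0,1)$, a
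reweighted solution of the sampled problem is $\eps$-accurate with probability $1-\delta$ when
\begin{equation}\label{eq:ours}
  s\ge\frac r\beta\max\Big\{(1+\eta)\ln\frac r\delta,\ \frac{C_\eta}{\eps},\
  \frac{\Gamma\ln(1/\delta)}{\rho\,\eps}\Big\}.
\end{equation}
Here $C_\eta$ depends only on $\eta$, and $\Gamma=2+\eta$ if $\rho\eps\le1/C_\eta$, while
$\Gamma=C_\eta$ otherwise. Thus $1/\delta$ becomes at worst $\ln(1/\delta)$.
Once $\rho\ge\ln(1/\delta)$, the accuracy term does not depend on $\delta$ at all.
This can only happen with several right-hand sides.
Every algorithm needs all three terms, and the constants $1$ and $2$ cannot be lowered.

We also settle the question for the unweighted solution analyzed in~\cite{LK}.
With $t=s\beta/r$, its failure probability is at most
\[
  \big(1+O(t^{-1/2})\big)\Big(re^{-t}+\frac1{\eps t}\Big).
\]
So both constants in \eqref{eq:LK} can be replaced by $1+o(1)$. This is best possible, and the
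factor $1/\delta$ remains however large $\rho$ is.
Both results carry over to hybrid sampling, where rows of total probability $\pdet$ are
included deterministically. The number of random draws is then multiplied by $1-\pdet$.

The closest earlier high-confidence result that we know is due to Hsu and
Sabato~\cite{HS}. For one right-hand side, their median-of-means method needs
$O((r/\beta)(\ln(r/\beta)+1/\eps)\ln(1/\delta))$ draws.
The bound \eqref{eq:ours} removes the product of logarithms, gains the factor $\rho$, and has
optimal leading constants.
Methods that examine all of $A$ before choosing rows, such as those in~\cite{CP,DWH},
work in a different model. In particular, Chen and Price~\cite{CP} avoid the $\ln r$ term,
which independent draws cannot do.
For dense rotation-invariant sketches, sharp expected errors are given by Epperly and Webber~\cite{EW}.

The main obstacle is that the usual analysis~\cite{DMMS,LK} needs the sketched Gram matrix to be
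well conditioned. With only $(1+\eta)(r/\beta)\ln r$ draws, it may have eigenvalues close to zero.
We show that the sketched residual has an exponentially small component along the corresponding
eigenvectors. This holds simultaneously for all light reweightings of the sample, so the weights
may depend on the data and no draws have to be set aside.
The weights themselves build on ideas from heavy-tailed estimation, credited in Remark~\ref{rem:credit}.

\subsection{Problem Setup and Notation}

Let $A\in\R^{N\times r}$ have rank $r$, and let $B\in\R^{N\times n}$.
The columns of $U\in\R^{N\times r}$ form an orthonormal basis for the range of $A$. Put
\[
  \Bp=B-A\Xopt,\qquad \res=\|\Bp\|_F,\qquad \sigma=\|\Bp\|_2 .
\]
The stable rank of the residual is $\res^2/\sigma^2$, and $\rho\ge1$ always denotes a number with
$\rho\sigma^2\le\res^2$. For $X\in\R^{r\times n}$, let $\Delta(X)=U\T A(X-\Xopt)$. Since $U\T\Bp=0$,
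\begin{equation}\label{eq:excess}
  B-AX=\Bp-U\Delta(X)\qquad\text{and}\qquad\|AX-B\|_F^2=\res^2+\|\Delta(X)\|_F^2 .
\end{equation}
Hence $X$ is $\eps$-accurate exactly when $\|\Delta(X)\|_F^2\le\eps\res^2$.
Throughout, $\eps,\delta\in(0,1)$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\subsection{Outline}
Section~\ref{sec:generic} defines the reweighted solver and analyzes it under three
structural conditions. Section~\ref{sec:random} verifies the conditions for approximate leverage
score sampling and proves the main theorems. Section~\ref{sec:hybrid} treats hybrid sampling, and
Section~\ref{sec:lower} gives the matching lower bounds.

\section{Analysis for a Generic Reweighted Sketch}\label{sec:generic}

Nothing in this section is random. A sketch consists of a matrix $S\in\R^{s\times N}$, whose rows may
be reweighted, and a matrix $D$ with $N$ columns, whose rows may not. The matrix $D$ is empty except in
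Section~\ref{sec:hybrid}. Let $x_j\T$ and $y_j\T$ be the $j$th rows of $SU$ and $S\Bp$, and let
$t>0$ satisfy $\|x_j\|^2\le1/t$ for all $j$.

For $w\in[0,1]^s$, let $X_w$ minimize
$\|D(AX-B)\|_F^2+\|\diag(w)^{1/2}S(AX-B)\|_F^2$.
By \eqref{eq:excess}, the normal equations read $G_w\Delta(X_w)=Z_w$, where
\[
  G_w=G_0+\sum_jw_jx_jx_j\T,\qquad Z_w=Z_0+\sum_jw_jx_jy_j\T,
\]
with $G_0=U\T D\T DU$ and $Z_0=U\T D\T D\Bp$. When all weights equal one, we write
$G$, $Z$ and $\widetilde X$. We only use weights in
\[
  \W_k=\Big\{w\in[0,1]^s:\ \sum_j(1-w_j)\le k\Big\},
\]
where $k>0$ is called the \emph{budget}. Note that
\begin{equation}\label{eq:Gw}
  0\preceq G-G_w\preceq(k/t)I\qquad\text{for all }w\in\W_k .
\end{equation}
For vectors $v=(v_1,\dots,v_s)$ in $\R^n$, let $|v|_w=\|\sum_jw_jv_jv_j\T\|_2^{1/2}$.
This is a seminorm in $v$, and $|v|_w^2\le\sum_j\|v_j\|^2$.

\subsection{Reweighting the Rows}

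\begin{definition}[Weights]
If at most $k$ of the $v_j$ are nonzero, let $\omega(v,k)$ be the indicator vector of $\{j:v_j=0\}$.
Otherwise, let $\omega(v,k)$ be the minimizer over $\omega\in(0,\infty)^s$ of
\begin{equation}\label{eq:program}
  \sum_j(\omega_j-\ln\omega_j)+k\ln\Big\|\sum_j\omega_jv_jv_j\T\Big\|_2 .
\end{equation}
\end{definition}

The weights do not change when $v$ is rescaled.

\begin{lemma}\label{lem:kkt}
The vector $\omega=\omega(v,k)$ is well defined and lies in $\W_k$. Let $\nu=|v|_\omega^2$.
If $\nu>0$, there is a matrix $M\succeq0$ with
\begin{equation}\label{eq:kkt}
  \tr M=\frac k\nu,\qquad\omega_j=\frac1{1+v_j\T Mv_j},\qquad\sum_j(1-\omega_j)=k .
\end{equation}
Moreover, $\nu\le2|v|_w^2$ for every $w\in\W_{k/2}$.
\end{lemma}

\begin{proof}
If at most $k$ vectors are nonzero, then $\nu=0$ and the claims are clear. Otherwise, let
$\mathcal I=\{j:v_j\ne0\}$ and $\theta_j=\ln\omega_j$. The logarithm of the norm in \eqref{eq:program} is
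$\max_{\|z\|=1}\ln\sum_je^{\theta_j}(z\T v_j)^2$, so the objective is strictly convex in $\theta$.
That logarithm is at least the average of $\theta_j+\ln\|v_j\|^2$ over $\mathcal I$.
Since $|\mathcal I|>k$, the objective is coercive and has a unique minimizer.

Zero is a subgradient at the minimizer. Hence there is a convex combination $V$ of matrices $zz\T$,
with each $z$ a top unit eigenvector of $\sum_j\omega_jv_jv_j\T$, such that
$1-\omega_j=(k/\nu)\,\omega_jv_j\T Vv_j$ for all $j$. Summing over $j$ gives $\sum_j(1-\omega_j)=k$,
and $M=kV/\nu$ satisfies \eqref{eq:kkt}. Finally, for $w\in\W_{k/2}$,
\[
  \frac k2\le\sum_jw_j(1-\omega_j)\le\sum_jw_jv_j\T Mv_j\le\frac k\nu|v|_w^2 .\qedhere
\]
\end{proof}

\begin{definition}[Reweighted Solver]\label{def:solver}
Start from $X^{(0)}=\widetilde X$. Given $X^{(i)}$, let $v_j\T$ be the $j$th row of $S(B-AX^{(i)})$, and set
$X^{(i+1)}=X_{\omega(v,k)}$.
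\end{definition}

Each step solves one convex program in $s$ variables and one weighted least squares problem.
Only the sketched matrices are used. We assume that both problems are solved exactly.

\subsection{Structural Conditions}

Fix $a,\gamma\in(0,1)$ and $\kappa,\sigma_*\ge0$. The first condition is a weak bound on the spectrum,
since $a$ may be small:
\begin{equation}\tag{SC1}\label{sc1}
  aI\preceq G\preceq9I .
\end{equation}
Let $\Pi$ be the orthogonal projector onto the eigenvectors of $G$ with eigenvalue below $1-\gamma$.
The second condition says that the residual barely reaches these directions:
\begin{equation}\tag{SC2}\label{sc2}
  \|\Pi Z\|_F^2+\sum_j\|\Pi x_j\|^2\|y_j\|^2\le\kappa^2 .
\end{equation}
The third condition says that good weights exist, although the solver does not know them:
\begin{equation}\tag{SC3}\label{sc3}
  |y|_{w^*}\le\sigma_*\quad\text{and}\quad\|Z_{w^*}\|_F\le\sigma_*\sqrt{k/t}
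  \qquad\text{for some }w^*\in\W_{k/2}.
\end{equation}

\subsection{Theory Under Structural Conditions}

In the first result, the small number $a$ divides only $\kappa$.

\begin{theorem}\label{thm:transfer}
Assume \eqref{sc1}, \eqref{sc2} and $k\le\gamma at$. Then every $w\in\W_k$ satisfies
\[
  \|\Delta(X_w)\|_F\le\frac{\|Z_w\|_F}{(1-\gamma)^2}+\frac{\sqrt{1+k}\,\kappa}{(1-\gamma)a}.
\]
\end{theorem}

\begin{proof}
Write $\Delta=\Delta(X_w)$. We have $\Delta=G^{-1}Z_w+G^{-1}(G-G_w)\Delta$, so \eqref{eq:Gw} gives
\[
  (1-\gamma)\|\Delta\|_F\le\|G^{-1}Z_w\|_F\le\frac{\|Z_w\|_F}{1-\gamma}+\frac{\|\Pi Z_w\|_F}a .
\]
Also $\|\Pi Z_w\|_F\le\|\Pi Z\|_F+\sum_j(1-w_j)\|\Pi x_j\|\|y_j\|$. By Cauchy--Schwarz and
$\sum_j(1-w_j)^2\le k$, this is at most $\sqrt{1+k}\,\kappa$.
\end{proof}

\begin{theorem}\label{thm:contract}
Assume \eqref{sc1}, \eqref{sc3} and $k\le a^2t/900$. Then, for every $i\ge0$,
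\[
  \|\Delta(X^{(i)})\|_F\le\frac1a\Big(2^{-i}\|Z\|_F+14\,\sigma_*\sqrt{k/t}\Big).
\]
\end{theorem}

\begin{proof}
Let $\Delta=\Delta(X^{(i)})$. The residual rows are $v_j=y_j-\Delta\T x_j$, so \eqref{sc1} gives
\begin{equation}\label{eq:perturb}
  \sum_j\|y_j-v_j\|^2\le\langle\Delta,G\Delta\rangle\le9\|\Delta\|_F^2 .
\end{equation}
Let $\omega=\omega(v,k)$. By Lemma~\ref{lem:kkt} and the triangle inequality,
\[
  |y|_\omega\le\sqrt2\,|v|_{w^*}+3\|\Delta\|_F\le1.5\,\sigma_*+7.5\,\|\Delta\|_F .
\]
For $w,w'\in\W_k$, the inequality $\|P\T Q\|_F\le\|P\|_F\|Q\|_2$ shows that
\[
  \Big\|\sum_jw_j(1-w'_j)x_jy_j\T\Big\|_F
  \le\Big(\sum_jw_j(1-w'_j)^2\|x_j\|^2\Big)^{1/2}|y|_w\le\sqrt{k/t}\,|y|_w .
\]
Apply this to both terms of $\omega_j-w^*_j=\omega_j(1-w^*_j)-w^*_j(1-\omega_j)$ to get
\[
  \|Z_\omega\|_F\le\|Z_{w^*}\|_F+\sqrt{k/t}\,(|y|_\omega+|y|_{w^*})
  \le\sqrt{k/t}\,(3.5\,\sigma_*+7.5\,\|\Delta\|_F).
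\]
By \eqref{eq:Gw}, $G_\omega\succeq(a/2)I$. Therefore
$\|\Delta(X^{(i+1)})\|_F\le(7/a)\sigma_*\sqrt{k/t}+\frac12\|\Delta\|_F$.
The claim follows by induction from $\|\Delta(X^{(0)})\|_F\le\|Z\|_F/a$.
\end{proof}

\section{Approximate Leverage Score Sampling}\label{sec:random}

\subsection{The Sampling Scheme}

The leverage score of row $i$ is $\ell_i=\|U(i,:)\|^2$. Let $p$ be a probability distribution on the
rows such that, for some $\beta\in(0,1]$,
\begin{equation}\label{eq:beta}
  p_i\ge\beta\ell_i/r\qquad\text{for all }i .
\end{equation}
Draw $\xi_1,\dots,\xi_s$ independently from $p$. Row $j$ of $S$ has the single nonzero entry
$(sp_{\xi_j})^{-1/2}$, in position $\xi_j$. Set $t=s\beta/r$. Rows with $p_i=0$ have $U(i,:)=0$, so
direct calculation gives the following properties.
\begin{enumerate}
\item[(P1)] The pair $(x_j,y_j)$ is a function of $\xi_j$, the $\xi_j$ are independent, and $\|x_j\|^2\le1/t$.
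\item[(P2)] The matrices $G_0\succeq0$ and $Z_0$ are deterministic, $\E G=I$, and $\E Z=0$.
\item[(P3)] $\sum_j\E\,y_jy_j\T\preceq(\Bp)\T\Bp$.
\end{enumerate}
The proofs in this section use nothing else about the sketch. We keep $G_0$ and $Z_0$ in the
formulas so that they also apply in Section~\ref{sec:hybrid}. One immediate consequence is
\begin{equation}\label{eq:var}
  \E\|Z\|_F^2\le\sum_j\E\|x_j\|^2\|y_j\|^2\le\res^2/t .
\end{equation}

\subsection{First Structural Condition for Random Sampling}

\begin{lemma}[SC1]\label{lem:sc1}
For $0<a\le1$,
\[
  \Pr\{\lambda_{\min}(G)\le a\}\le re^{-t}(e/a)^{at}
  \qquad\text{and}\qquad\Pr\{\lambda_{\max}(G)\ge9\}\le re^{-11t}.
\]
\end{lemma}

\begin{proof}
Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $1/t$,
whose expectation is $I$. The matrix Chernoff bound~\cite[Theorem~5.1.1]{Tropp} states that
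$r(e^{z-1}/z^z)^t$ bounds the probability of $\lambda_{\min}\le z$ when $z\le1$, and that of
$\lambda_{\max}\ge z$ when $z\ge1$. Since $G_0\preceq I$, we may split $G_0$ into $\lceil t\rceil$ equal
deterministic summands. Then $G$ is such a sum. Take $z=a$ and $z=9$.
\end{proof}

\subsection{Second Structural Condition for Random Sampling}

Let $H=G-I$. The norm of $H$ depends on $r$, but its action on simple functions of the sample does not.
A random matrix $F$ with $r$ rows has \emph{degree at most $d$} if it is a sum of terms, each a function
of at most $d$ of the $\xi_j$. Write $\|F\|_{L^2}^2=\E\|F\|_F^2$.

\begin{lemma}\label{lem:degree}
If $F$ has degree at most one, then for all integers $0\le i<d$,
\[
  \|H^iF\|_{L^2}\le\big(2\sqrt{d/t}+d/t\big)^i\,\|F\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Write $H=\sum_jH_j$ with $H_j=x_jx_j\T-\E x_jx_j\T$. Then $\|H_j\|_2\le1/t$ and
$\sum_j\E H_j^2\preceq\sum_j\E\|x_j\|^2x_jx_j\T\preceq I/t$.
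Let $P_j$ denote averaging over $\xi_j$, and let $Q_jF=F-P_jF$.

Let $F$ and $F'$ now be any matrices of the same size and of degree at most $d$.
In the orthogonal Efron--Stein decomposition $F=\sum_{|\mathcal J|\le d}F_{\mathcal J}$~\cite{ES},
the operator $Q_j$ retains the terms with $j\in\mathcal J$. Hence
\[
  \sum_j\|Q_jF\|_{L^2}^2\le d\,\|F\|_{L^2}^2 .
\]
Since $P_jF$ is independent of $H_j$, Jensen's inequality gives
\[
  \sum_j\|H_jP_jF\|_{L^2}^2=\sum_j\E\langle P_jF,(\E H_j^2)P_jF\rangle
  \le\sum_j\E\langle F,(\E H_j^2)F\rangle\le\|F\|_{L^2}^2/t .
\]
The same bounds hold for $F'$. Independence also gives $\E\langle P_jF',H_jP_jF\rangle=0$, so
\[
  \E\langle F',HF\rangle=\sum_j\E\big[\langle H_jP_jF',Q_jF\rangle+\langle Q_jF',H_jP_jF\rangle
  +\langle Q_jF',H_jQ_jF\rangle\big].
\]
By Cauchy--Schwarz, this is at most $(2\sqrt{d/t}+d/t)\|F\|_{L^2}\|F'\|_{L^2}$.
Multiplication by $H$ raises the degree by at most one. So if $F$ has degree at most $d-1$, we may take
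$F'=HF$ and obtain $\|HF\|_{L^2}\le(2\sqrt{d/t}+d/t)\|F\|_{L^2}$. Apply this $i$ times.
\end{proof}

\begin{lemma}[SC2]\label{lem:sc2}
For $L>0$, condition \eqref{sc2} holds with probability at least $1-e^{-L}$ when
$\kappa^2=2e^{4+L-\gamma^2t/35}\,\res^2/t$.
\end{lemma}

\begin{proof}
The block matrix $F=[\,Z,\ x_1y_1\T,\dots,x_sy_s\T\,]$ has degree at most one, and
$\|F\|_{L^2}^2\le2\res^2/t$ by \eqref{eq:var}. The left side of \eqref{sc2} equals $\|\Pi F\|_F^2$.
Let $d=\lfloor\gamma^2t/70\rfloor$, so that $2\sqrt{d/t}+d/t\le\gamma/e$.
On the range of $\Pi$, the eigenvalues of $H$ exceed $\gamma$ in absolute value. If $d\ge1$,
Lemma~\ref{lem:degree} therefore gives
\[
  \|\Pi F\|_{L^2}\le\gamma^{1-d}\|H^{d-1}F\|_{L^2}\le e^{1-d}\|F\|_{L^2}\le e^{2-\gamma^2t/70}\|F\|_{L^2}.
\]
The resulting bound is trivial if $d=0$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Third Structural Condition for Random Sampling}

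In this subsection, assume $\res>0$, fix $L>0$ and $\gamma\in(0,1)$, and put
\begin{equation}\label{eq:scales}
  \Lambda=(1+\gamma)L,\qquad
  \bar\sigma^2=\max\Big\{\sigma^2,\ \frac{450\,\res^2}{\gamma^3L}\Big\}.
\end{equation}
It is convenient to rescale. Let $\hat x_j=\sqrt t\,x_j$, $\hat y_j=y_j/\bar\sigma$,
$\hat Z_w=\sqrt t\,Z_w/\bar\sigma$ and $\hat Z_0=\sqrt t\,Z_0/\bar\sigma$. Then
\begin{equation}\label{eq:hat}
  \|\hat x_j\|\le1,\qquad\sum_j\E\hat x_j\hat y_j\T=-\hat Z_0,\qquad
  \sum_j\E\hat y_j\hat y_j\T\preceq I,\qquad\sum_j\E\|\hat y_j\|^2\le\frac{\gamma^3L}{450}.
\end{equation}
All of the randomness is handled by the next lemma.

\begin{lemma}[Uniform Inequality]\label{lem:uniform}
With probability at least $1-e^{-L}$, the following holds for all $\Theta\in\R^{r\times n}$ with
$\|\Theta\|_F^2\le5\Lambda$ and all $M\succeq0$ with $\tr M\le\Lambda$. Writing $u_j=\hat x_j\T\Theta\hat y_j$,
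\begin{equation}\label{eq:uniform}
  \langle\Theta,\hat Z_0\rangle+\sum_j\ln\big(1+u_j+\tfrac13u_j^2+\hat y_j\T M\hat y_j\big)
  \le\tfrac13\|\Theta\|_F^2+\tr M+\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $J=2+\lceil12/\gamma\rceil$ and $\alpha=150/\gamma^2$. For $\Theta'\in\R^{r\times n}$ and
$\Xi\in\R^{J\times n}$, define
\[
  f_j=1+u'_j+\tfrac13(u'_j)^2+\|\Xi\hat y_j\|^2\ge\tfrac14,\qquad u'_j=\hat x_j\T\Theta'\hat y_j .
\]
For fixed $(\Theta',\Xi)$, independence gives $\E\prod_jf_j\le\exp\sum_j(\E f_j-1)$.
Let $\pi_0$ be a fixed distribution for $(\Theta',\Xi)$. Integrate against $\pi_0$, apply Markov's
inequality, and use $\E_\pi\phi\le\mathrm{KL}(\pi\|\pi_0)+\ln\E_{\pi_0}e^\phi$. With probability at least
$1-e^{-L}$, we obtain, simultaneously for all $\pi$,
\begin{equation}\label{eq:pac}
  \sum_j\E_\pi\ln f_j\le\sum_j\E_\pi(\E f_j-1)+\mathrm{KL}(\pi\|\pi_0)+L .
\end{equation}
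Let $\pi_{\Theta,M}$ be the following law. The matrix $\Theta'-\Theta$ has independent $N(0,\alpha)$ entries.
Independently, the rows of $\Xi$ are independent $N(0,(M+\frac\alpha3I)/(J-2))$ vectors.
Take $\pi_0=\pi_{0,0}$ and $\pi=\pi_{\Theta,M}$.

\emph{The left side.} Let $q=\hat y_j\T M\hat y_j$. Under $\pi$, we have
$\|\Xi\hat y_j\|^2=(q+\frac\alpha3\|\hat y_j\|^2)Y$ with $Y\sim\chi_J^2/(J-2)$.
Since $\E Y^{-1}=1$, we have $\E\ln Y\ge0$. The function $\ln f_j$ is convex and nondecreasing in
$\ln Y$, so replacing $Y$ by $1$ does not increase $\E_\pi\ln f_j$.
Put $z=(u_j+\frac32)/\sqrt3$ and $h=\frac\alpha3\|\hat x_j\|^2\|\hat y_j\|^2\le\frac\alpha3\|\hat y_j\|^2$.
Completing the square gives
\[
  \E_\pi\ln f_j\ge\E\ln\Phi_h,\qquad\Phi_h=\tfrac14+q+h+(z+\sqrt h\,g)^2,\quad g\sim N(0,1).
\]
By Gaussian integration by parts,
$\frac{d}{dh}\E\ln\Phi_h=2\,\E\big[(\Phi_h-(z+\sqrt h\,g)^2)/\Phi_h^2\big]\ge0$. Hence
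\[
  \E_\pi\ln f_j\ge\ln\Phi_0=\ln(1+u_j+\tfrac13u_j^2+q).
\]

\emph{The right side.} By \eqref{eq:hat} and $J/(J-2)\le2$,
\[
  \sum_j\E_\pi(\E f_j-1)\le-\langle\Theta,\hat Z_0\rangle+\tfrac13\|\Theta\|_F^2
  +\frac J{J-2}\tr M+\frac{\alpha\gamma^3L}{450}.
\]
The formula for the divergence between Gaussians gives
$\mathrm{KL}(\pi\|\pi_0)\le(\|\Theta\|_F^2+3J\tr M)/(2\alpha)$.
Now use $\|\Theta\|_F^2\le10L$, $\tr M\le2L$ and $J\le15/\gamma$. Each of the three quantities
$2\tr M/(J-2)$, $\alpha\gamma^3L/450$ and $\mathrm{KL}(\pi\|\pi_0)$ is at most $\gamma L/3$.
Substituting in \eqref{eq:pac} proves \eqref{eq:uniform}.
\end{proof}

The next inequality links the logarithms in \eqref{eq:uniform} to the weights in \eqref{eq:kkt}.

\begin{lemma}\label{lem:scalar}
For $\nu\ge0$, put
\[
  c=\frac{9\nu^2}{(2+\nu)^2},\qquad b=\frac{9\nu}{(2+\nu)^2}-\frac{3(1-\nu)}{2+\nu}.
\]
If $\nu>0$, $u\in\R$, $q\ge0$ and $\omega=1/(1+q)$, then
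\begin{equation}\label{eq:scalar}
  \omega\big(u-\tfrac16u^2\big)+b(1-\omega)\le\ln\big(1+u+\tfrac13u^2+cq\big).
\end{equation}
If $\nu=0$, then \eqref{eq:scalar} holds for $\omega\in\{0,1\}$ and $q=0$.
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:pade}
  e^x\le1+x+\frac{x^2/2}{1-x/3}\qquad\text{for }x<3 .
\end{equation}
Indeed, $x^2+4x+6-(6-2x)e^x$ vanishes with its derivative at $0$, and its second derivative
$2-2(1-x)e^x$ is nonnegative.

Let $\nu>0$. Define $\Phi=1+u+u^2/3+cq$, $z=1/(\omega\Phi)$ and $g=g(z)=3(z-1)/(2z+1)>-3$.
Since $g/(1+g/3)=(z-1)/z$, inequality \eqref{eq:pade} gives $ze^{-g}\le z-g(z+1)/2$.
Applying $\ln x\ge1-1/x$ to $x=\Phi e^g$, we get
\[
  \ln\Phi\ge1-g-\omega ze^{-g}\ge(1-\omega z)-(1-\omega)g+\tfrac12\omega g(z-1).
\]
Also $1-\omega z=\omega z(\Phi-1)=\omega z(u+u^2/3)+cz(1-\omega)$. Substituting and completing the square,
\[
  \ln\Phi\ge\omega\Big[u-\frac{u^2}6+\frac{2z+1}6(u+g)^2\Big]+(1-\omega)\big(cz-g(z)\big).
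\]
The function $g$ is concave and $g'(1/\nu)=c$. Hence $cz-g(z)\ge c/\nu-g(1/\nu)=b$, proving \eqref{eq:scalar}.

If $\nu=0$, then $b=-3/2$. The case $\omega=1$ is the case $q=0$ above. The case $\omega=0$ follows from
$1+u+u^2/3\ge1/4\ge e^{-3/2}$.
\end{proof}

The solver computes its weights from an inexact residual. The next lemma therefore allows an arbitrary
small perturbation, which may depend on the sample.

\begin{lemma}\label{lem:weights}
Assume the event of Lemma~\ref{lem:uniform}, and let $0<k\le\Lambda/3$. Let $v_j=\hat y_j-e_j$, where
$\sum_j\|e_j\|^2\le\gamma^2$. Put $\omega=\omega(v,k)$ and $\nu=|v|_\omega^2$. Then
\begin{equation}\label{eq:Zomega}
  \|\hat Z_\omega\|_F\le(1+5\gamma)\sqrt{6k}+\frac{(2+\nu)(\Lambda-3k)}{3\sqrt{6k}} .
\end{equation}
If all $e_j$ are zero, then also $\nu\le e^{\Lambda/k}$.
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:kkt}, with $M=0$ if $\nu=0$. Take $b$ and $c$ from Lemma~\ref{lem:scalar}.
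Put $q_j=v_j\T Mv_j$ and
\[
  \mu=c\tr M=\frac{9\nu k}{(2+\nu)^2}\le\min\Big\{\frac{9k}8,\ \frac{9k}{2+\nu}\Big\}.
\]
Let $\Theta$ be any matrix with $\|\Theta\|_F=\lambda:=3\sqrt{6k}/(2+\nu)$. Then $\lambda^2\le5\Lambda$ and
$(1+\gamma)\mu\le\Lambda$, so \eqref{eq:uniform} applies to the pair $(\Theta,(1+\gamma)cM)$.

We have $q_j\le(1+\gamma)\hat y_j\T M\hat y_j+(2/\gamma)e_j\T Me_j$ and $1+u_j+u_j^2/3\ge1/4$. Hence
\[
  \ln\big(1+u_j+\tfrac13u_j^2+cq_j\big)\le
  \ln\big(1+u_j+\tfrac13u_j^2+(1+\gamma)c\,\hat y_j\T M\hat y_j\big)+\frac{8c}\gamma e_j\T Me_j .
\]
The last terms sum to at most $8\gamma\mu$. Now sum \eqref{eq:scalar} over $j$, and use
$b\sum_j(1-\omega_j)\ge bk$. This holds with equality if $\nu>0$, and because $b<0$ if $\nu=0$. We obtain
\[
  \langle\Theta,\hat Z_\omega\rangle\le\tfrac16\sum_j\omega_ju_j^2+\tfrac13\lambda^2+(1+9\gamma)\mu-bk+\Lambda .
\]
Here
\[
  \sum_j\omega_ju_j^2\le\lambda^2|\hat y|_\omega^2\le\lambda^2(\sqrt\nu+\gamma)^2
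  \le\lambda^2\big(\nu+\gamma(2+\nu)\big),
\]
and the definitions give $\mu-bk+3k=9k/(2+\nu)$. Therefore
\[
  \langle\Theta,\hat Z_\omega\rangle\le(1+\gamma)\frac{2+\nu}6\lambda^2+(1+9\gamma)\frac{9k}{2+\nu}+\Lambda-3k
  =(1+5\gamma)\lambda\sqrt{6k}+\Lambda-3k .
\]
Maximizing over $\Theta$ and dividing by $\lambda$ proves \eqref{eq:Zomega}.

Finally, suppose that all $e_j=0$ and $\nu>0$. Concavity of the logarithm gives
\[
  \ln(1+\nu q_j)=\ln\big(\omega_j+\nu(1-\omega_j)\big)-\ln\omega_j\ge(1-\omega_j)(\ln\nu+1).
\]
Sum over $j$ and apply \eqref{eq:uniform} to the pair $(0,\nu M)$, where $\tr(\nu M)=k$.
This yields $k(\ln\nu+1)\le k+\Lambda$.
\end{proof}

\begin{corollary}[SC3]\label{cor:sc3}
On the event of Lemma~\ref{lem:uniform}, condition \eqref{sc3} holds for every $0<k\le\Lambda/3$, with
$\sigma_*=e^{3\Lambda/k}\bar\sigma$.
\end{corollary}

\begin{proof}
Take $w^*=\omega(y,k/2)$, and apply Lemma~\ref{lem:weights} with budget $k/2$ and no perturbation.
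With $z=\Lambda/k\ge3$, we get $|\hat y|_{w^*}\le e^z$ and
$\|\hat Z_{w^*}\|_F\le\sqrt k\,\big(6\sqrt3+(2+e^{2z})z/5\big)\le e^{3z}\sqrt k$.
\end{proof}

\subsection{Main Theorems for Random Sampling}

We begin with the unweighted solution, for which Lemmas~\ref{lem:sc1} and~\ref{lem:degree} are enough.

\begin{theorem}[Random Sampling, Unweighted]\label{thm:plain}
There is an absolute constant $C_0$ such that, if \eqref{eq:beta} holds and $t=s\beta/r\ge1$, then
\begin{equation}\label{eq:plain}
  \Pr\{\widetilde X\text{ is not $\eps$-accurate}\}\le\Big(1+\frac{C_0}{\sqrt t}\Big)\Big(re^{-t}+\frac1{\eps t}\Big).
\end{equation}
In particular, for each $\eta\in(0,1)$ there is a constant $C_\eta$ such that this probability is at most
$\delta$ whenever
\[
  s\ge\frac r\beta\max\Big\{(1+\eta)\ln\frac r\delta,\ \frac{1+\eta}{\eps\delta},\ C_\eta\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sc1}, the event $\lambda_{\min}(G)\le t^{-2}$ has probability at most
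$re^{-t}(et^2)^{1/t}=(1+O(t^{-1/2}))re^{-t}$. Outside this event,
\[
  \Delta(\widetilde X)=G^{-1}Z=\sum_{i=0}^4(-H)^iZ+G^{-1}(-H)^5Z ,
\]
and so $\|\Delta(\widetilde X)\|_F\le\sum_{i=0}^4\|H^iZ\|_F+t^2\|H^5Z\|_F$.
By \eqref{eq:var} and Lemma~\ref{lem:degree} with $d=6$, the right side has $L^2$ norm at most
$(1+O(t^{-1/2}))\res/\sqrt t$. If $\res>0$, Markov's inequality for its square gives \eqref{eq:plain}.
If $\res=0$, the right side vanishes.

Under the stated bound on $s$, we have $re^{-t}\le\delta e^{-\eta t/2}$ and $1/(\eps t)\le\delta/(1+\eta)$.
So \eqref{eq:plain} is at most $\delta$ once $t$ is large in terms of $\eta$.
\end{proof}

For the reweighted solver, fix $\eta\in(0,1)$ and define $a\in(0,1)$ by $a\ln(e/a)=\eta/4$. Put
\begin{equation}\label{eq:params}
  \gamma=\frac\eta{100},\qquad L=\ln\frac4\delta,\qquad
  k=\min\Big\{\frac{(1+\gamma)L}3,\ \frac{a^2t}{900}\Big\},\qquad
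  \widehat X=X^{(\lceil L\rceil+1)} .
\end{equation}
These choices do not involve $\eps$, $\rho$, $\res$ or $\sigma$.

\begin{theorem}[Random Sampling, Reweighted]\label{thm:main}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property.
Assume \eqref{eq:beta} and $\rho\sigma^2\le\res^2$. Let $\Gamma=2+\eta$ if $\rho\eps\le1/C_\eta$, and
let $\Gamma=C_\eta$ otherwise. If
\[
  s\ge\frac r\beta\max\Big\{(1+\eta)\ln\frac r\delta,\ \frac{C_\eta}\eps,\
  \frac{\Gamma\ln(1/\delta)}{\rho\,\eps}\Big\},
\]
then $\widehat X$ is $\eps$-accurate with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Below, $C_1$ and $C_2$ depend only on $\eta$, and $C_\eta$ is chosen last. Note that $t\ge C_\eta$.

\emph{The good event.} Since $(1-\eta/4)t\ge\ln(r/\delta)+\eta t/4$, Lemma~\ref{lem:sc1} shows that
\eqref{sc1} fails with probability at most $\delta e^{-\eta t/4}+\delta e^{-10t}\le\delta/4$.
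If $\res=0$, then \eqref{sc1} and \eqref{eq:Gw} make every iterate exact, so assume $\res>0$.
The conclusions of Lemmas~\ref{lem:sc2} and~\ref{lem:uniform} each fail with probability at most
$e^{-L}=\delta/4$. By \eqref{eq:var}, so does the bound $\|Z\|_F^2\le e^L\res^2/t$.
From now on, assume that all four hold.

From \eqref{eq:scales}, we have $\res^2\le\Lambda\bar\sigma^2$. Also
$L\sigma^2\le\max\{(1+\gamma)\ln(1/\delta)\sigma^2,\,4\res^2/\gamma\}$, and therefore
\begin{equation}\label{eq:Lsigma}
  \Lambda\bar\sigma^2\le\max\Big\{\frac{(1+\gamma)^2\ln(1/\delta)}\rho,\ \frac{900}{\gamma^3}\Big\}\res^2 .
\end{equation}

\emph{The general bound.} We have $L\le t+\ln4\le2t$, so $\Lambda/k\le3600/a^2$.
Hence Corollary~\ref{cor:sc3} gives \eqref{sc3} with $\sigma_*\le C_1\bar\sigma$.
For $i\ge L$, we have $2^{-i}e^{L/2}\le1$, so Theorem~\ref{thm:contract} yields
\begin{equation}\label{eq:crude}
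  \|\Delta(X^{(i)})\|_F^2\le C_2\Lambda\bar\sigma^2/t .
\end{equation}
Together with \eqref{eq:Lsigma}, this proves the theorem when $\Gamma=C_\eta$.

\emph{The sharp bound.} Suppose that $\rho\eps\le1/C_\eta$. Then $t\ge2C_\eta\ln(1/\delta)$, so
$L/t\le2/C_\eta$. For large $C_\eta$, it follows that
\[
  k=\Lambda/3\le\gamma at,\qquad9C_2\Lambda/t\le\gamma^2,\qquad L\le\gamma^2t/70 .
\]
Let $\omega$ be the weights used in the last step, so that $\widehat X=X_\omega$.
By \eqref{eq:perturb} and \eqref{eq:crude} with $i=\lceil L\rceil$, they are computed from a residual
within the tolerance of Lemma~\ref{lem:weights}. Since $\Lambda=3k$, that lemma gives
\[
  \|Z_\omega\|_F\le(1+5\gamma)\,\bar\sigma\sqrt{2\Lambda/t}.
\]
With $\kappa$ from Lemma~\ref{lem:sc2} and $C_\eta$ large,
\[
  \frac{\sqrt{1+k}\,\kappa}a\le\frac{\sqrt{2(1+t)}\,e^{2-\gamma^2t/140}}a\cdot\frac\res{\sqrt t}
  \le\frac{\gamma\res}{\sqrt t}\le\gamma\bar\sigma\sqrt{2\Lambda/t}.
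\]
Theorem~\ref{thm:transfer} now shows that $\|\Delta(\widehat X)\|_F\le(1+9\gamma)\bar\sigma\sqrt{2\Lambda/t}$.
Since $2(1+9\gamma)^2(1+\gamma)^2\le2+\eta$, inequality \eqref{eq:Lsigma} gives
\[
  \|\Delta(\widehat X)\|_F^2\le\frac{\res^2}t\max\Big\{\frac{(2+\eta)\ln(1/\delta)}\rho,\ C_\eta\Big\}
  \le\eps\res^2 .\qedhere
\]
\end{proof}

\begin{table}[t]
\centering\small
\caption{Sufficient values of $s\beta/r$ under \eqref{eq:beta}. The first $o(1)$ is as $\delta\to0$, and the
second is as $\eps,\delta\to0$. The last three rows are matched in Section~\ref{sec:lower}.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Source & Solver & $s\beta/r$\\
\midrule
Larsen and Kolda~\cite{LK} & unweighted & $\max\{20.91\ln(2r/\delta),\ 4/(\eps\delta)\}$\\
Hsu and Sabato~\cite{HS}, $n=1$ & median of means & $O((\ln(r/\beta)+1/\eps)\ln(1/\delta))$\\
Theorem~\ref{thm:plain} & unweighted & $(1+o(1))\max\{\ln(r/\delta),\ 1/(\eps\delta)\}$\\
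Theorem~\ref{thm:main}, $\rho=1$ & reweighted & $(1+o(1))\max\{\ln(r/\delta),\ 2\ln(1/\delta)/\eps\}$\\
Theorem~\ref{thm:main}, any $\rho$ & reweighted & $O(\ln(r/\delta)+(1+\ln(1/\delta)/\rho)/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the Constants]
Table~\ref{tab:compare} lists the bounds side by side. The constant $C_\eta$ in Theorem~\ref{thm:main}
is large, and we have not tried to reduce it. For moderate $\delta$, Theorem~\ref{thm:plain} or
\eqref{eq:LK} may give a smaller number. We do not determine the best constant in the term $C_\eta/\eps$,
or the best $\Gamma$ when $\rho\eps$ is not small.
\end{remark}

\begin{remark}[Related Ideas in the Literature]\label{rem:credit}
Reducing the analysis to structural conditions follows Drineas et al.~\cite{DMMS} and Larsen and
Kolda~\cite{LK}. The splitting in Lemma~\ref{lem:degree} is an analogue of the creation and annihilation
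operators used for matrix moment inequalities; see Buchholz~\cite{Buchholz}.

Error bounds in which $\ln(1/\delta)$ multiplies only an operator norm go back to the mean estimator of
Lugosi and Mendelson~\cite{LM}. Mourtada et al.~\cite{MVZ} apply that estimator to regression with a known
Gram matrix. For scalar means, the constant $2$ is due to Catoni~\cite{Catoni}, and to Lee and
Valiant~\cite{LV} when the variance is unknown. The latter introduced the device of discarding total weight
$\frac13\ln(1/\delta)$. Gupta et al.~\cite{GHP} study this constant for vectors.
The comparison of two weightings in Theorem~\ref{thm:contract} is the stability argument of robust
statistics~\cite{DKP}. Lemma~\ref{lem:uniform} uses the PAC-Bayesian method of Catoni and Giulini~\cite{CG},
together with a Gaussian rounding of $M$ in the spirit of Depersin and Lecu\'e~\cite{DL}.
The case $q=0$ of Lemma~\ref{lem:scalar} is an inequality of Delyon~\cite{Delyon}.
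\end{remark}

\section{Hybrid Deterministic and Random Sampling}\label{sec:hybrid}

\subsection{Hybrid Sampling}

Fix a set $\mathcal D$ of rows with $\pdet=\sum_{i\in\mathcal D}p_i<1$. The matrix $D$ selects these rows
with weight one. The matrix $S$ is built as in Section~\ref{sec:random}, from $s$ independent draws with
probabilities $\tilde p_i=p_i/(1-\pdet)$ for $i\notin\mathcal D$. The sketch has $|\mathcal D|+s$ rows in total.
Hayashi et al.~\cite{Hayashi} analyzed this scheme for exact scores. For approximate scores, Larsen and
Kolda~\cite{LK} obtained
\[
  s=(1-\pdet)\frac r\beta\max\Big\{2C\ln\frac{2r}\delta,\ \frac4{\eps\delta}\Big\},\qquad2C\approx41.816 .
\]

\subsection{Main Theorem for Hybrid Sampling}

\begin{theorem}[Hybrid Sampling]\label{thm:hybrid}
Assume \eqref{eq:beta}. Theorems~\ref{thm:plain} and~\ref{thm:main} hold for hybrid sampling, with the same
constants, when $r/\beta$ is replaced by $(1-\pdet)r/\beta$ in the bounds on $s$ and in the definition of $t$.
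\end{theorem}

\begin{proof}
It suffices to verify (P1)--(P3) with $t=s\beta/((1-\pdet)r)$. For (P1), we have
$\|x_j\|^2=\ell_{\xi_j}/(s\tilde p_{\xi_j})\le1/t$. The matrix $\E[D\T D+S\T S]$ is diagonal, with a one in
position $i$ if $i\in\mathcal D$ or $p_i>0$, and a zero otherwise. Since $U(i,:)=0$ when $p_i=0$, we get
$\E G=U\T U=I$ and $\E Z=U\T\Bp=0$, which is (P2). Finally, $\E S\T S\preceq I$ gives (P3).
\end{proof}

\begin{remark}[Comparison with the Earlier Hybrid Bound]
The extra factor $2$ on the logarithm disappears. So does the assumption $r(1-\pdet)\ge\beta$, which is used
in~\cite{LK} to simplify the first structural condition. The reason is that Lemma~\ref{lem:sc1} treats $G_0$
as separate summands instead of adding a share of it to each random summand.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

All of our examples use the same design. The matrix $A$ has $r$ blocks of $m$ rows and one additional
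zero row. Each row of block $i$ is the $i$th unit vector of $\R^r$, so its leverage score is $1/m$.
Give each of these rows probability $\beta/(rm)$, and give the zero row probability $1-\beta$.
Then \eqref{eq:beta} holds. The number $Y$ of draws from the first block is binomial with mean $t=s\beta/r$.

\subsection{Arbitrary Solvers}

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there is $\delta_\eta>0$ with the following property. Fix $r$, $\beta$, $\eps$,
an integer $\rho\ge1$, and $\delta\le\delta_\eta$. Consider a possibly randomized algorithm that is given
$A$, $p$, the indices of $s$ independent draws from $p$, and the corresponding rows of $B$.
Suppose that it is $\eps$-accurate with probability at least $1-\delta$ on every problem satisfying
\eqref{eq:beta} and $\rho\sigma^2\le\res^2$. Then
\[
  s\ge\Big(\frac r\beta-1\Big)\ln\frac r{2\delta}\qquad\text{and}\qquad
  s\ge\frac r\beta\Big(\max\Big\{\frac1\eps,\ \frac{(2-\eta)\ln(1/\delta)}{\rho\,\eps}\Big\}-1\Big).
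\]
\end{theorem}

\begin{proof}
For the first bound, assume $r/\beta>1$, and let $B=AX$ with $X$ a standard Gaussian matrix.
Then $\res=0$, so the algorithm must recover $X$ exactly. It fails almost surely if some block is never
sampled. The number of such blocks has mean $z=r(1-\beta/r)^s$. Its second moment is at most $z+z^2$,
because $1-2\beta/r\le(1-\beta/r)^2$. Hence $\delta\ge z/(1+z)$, and so $z\le2\delta$ when $\delta\le1/2$.
Now use $-\ln(1-\beta/r)\le1/(r/\beta-1)$.

For the second bound, let $B$ have $\rho+1$ columns, and fix $\zeta\in(0,1)$ and $\tau>0$.
The rows of $B$ in the first block are $(\mu+g_i,0)$, where $\mu\sim N(0,\tau^2I_\rho)$ and
$g_i\sim N(0,I_\rho)$ are independent. The row of $B$ that corresponds to the zero row of $A$ is
$(0,\sqrt{\zeta m})$. All other rows vanish. As $m\to\infty$, we have
$(\Bp)\T\Bp/m\to\diag(I_\rho,\zeta)$ in probability, so $\rho\sigma^2\le\res^2$ with probability tending
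to one. Also, the first row of $\Xopt$ tends to $(\mu,0)$.

Let $\hat\mu$ consist of the first $\rho$ entries in the first row of the output, and fix
$h>\eps(\rho+\zeta)$. Outside an event of vanishing probability, $\eps$-accuracy implies
$\|\hat\mu-\mu\|^2\le h$. Given the observations, $\mu$ is Gaussian with covariance $\theta I$ for some
$\theta\ge1/(Y+\tau^{-2})$. Among balls of a given radius, the one centered at the mean has the largest
Gaussian measure. Letting $m\to\infty$ therefore gives $\delta\ge\Pr\{\chi_\rho^2>h(Y+\tau^{-2})\}$,
with $\chi^2_\rho$ independent of $Y$. Let $\zeta\to0$, $h\downarrow\eps\rho$ and $\tau\to\infty$.
A binomial variable with mean $t$ has a median at most $\lceil t\rceil$~\cite{KB}, so
\[
  2\delta\ge\Pr\{\chi_\rho^2>\eps\rho(t+1)\}.
\]
By the central limit theorem, $\inf_\rho\Pr\{\chi_\rho^2>\rho\}>0$. Moreover,
$\Pr\{\chi_\rho^2>z\}\ge\Pr\{\chi_1^2>z\}=e^{-(1+o(1))z/2}$ as $z\to\infty$.
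For small $\delta$, it follows that $\eps\rho(t+1)\ge\max\{\rho,(2-\eta)\ln(1/\delta)\}$.
\end{proof}

Thus, for $r/\beta\ge2$ and $\delta$ below an absolute constant, Theorem~\ref{thm:main} is optimal up to a
constant factor for all $\eps$ and $\rho$.

\subsection{The Unweighted Solver}

The next example uses rare large entries, like Catoni's lower bound for the sample mean~\cite{Catoni}.
It shows that large stable rank does not help the unweighted solver.

\begin{proposition}\label{prop:spike}
For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $\eps t\ge C_\eta$.
For all $r$, $\beta$ and integers $\rho\ge1$, some problem satisfying \eqref{eq:beta} and
$\rho\sigma^2\le\res^2$ has $\Pr\{\widetilde X\text{ is not $\eps$-accurate}\}\ge(1-\eta)/(\eps t)$.
\end{proposition}

\begin{proof}
Let $\gamma=\eta/10$, $h=(1+\gamma)t$, $n=\rho+1$ and $m=\lceil n\eps h^2+2h\rceil\ge n$.
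Let the first $n$ rows of $B$ form $I_n$, and let all other rows vanish. Then $\sigma\le1$ and
$\res^2=n-n/m\in[\rho,n)$.

Suppose that $|Y-t|\le\gamma t$ and that some row $i\le n$ is drawn. Entry $(1,i)$ of $\widetilde X$ is then
at least $1/h$, whereas that of $\Xopt$ is $1/m$. Hence
\[
  \|\Delta(\widetilde X)\|_F^2\ge m\Big(\frac1h-\frac1m\Big)^2>\frac{m-2h}{h^2}\ge n\eps>\eps\res^2 .
\]
By Chebyshev's inequality, this event has probability at least
\[
  \Big(1-\frac1{\gamma^2t}\Big)\Big(1-e^{-(1-\gamma)tn/m}\Big).
\]
Since $\eps h^2\le m/n\le\eps h^2+2h+1$, the ratio of this bound to $1/(\eps t)$ tends to
$(1-\gamma)/(1+\gamma)^2>1-\eta$ as $\eps t\to\infty$, uniformly in the other parameters.
\end{proof}

\subsection{The Exact Sample Sizes}

Let $s_{\mathrm{opt}}$ be the least $s$ for which some algorithm is $\eps$-accurate with probability at least
$1-\delta$ on all problems satisfying \eqref{eq:beta}. Let $s_{\mathrm{unw}}$ be the least such $s$ for the
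unweighted solution $\widetilde X$.

\begin{corollary}
Uniformly in $r$ and $\beta$,
\begin{align*}
  s_{\mathrm{opt}}&=(1+o(1))\,\frac r\beta\max\Big\{\ln\frac r\delta,\ \frac{2\ln(1/\delta)}\eps\Big\}
  &&\text{as }\eps,\delta\to0,\\
  s_{\mathrm{unw}}&=(1+o(1))\,\frac r\beta\max\Big\{\ln\frac r\delta,\ \frac1{\eps\delta}\Big\}
  &&\text{as }\delta\to0,\text{ uniformly in }\eps .
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main} with $\rho=1$ and Theorem~\ref{thm:plain}.
For the lower bounds, fix $\eta$ and take $\rho=1$. If $r/\beta\ge1/\eta$, the first bound of
Theorem~\ref{thm:lower} gives the term $\ln(r/\delta)$ up to a factor $1-\eta-o(1)$. If $r/\beta<1/\eta$,
that term is eventually the smaller one in both maxima. The second bound of Theorem~\ref{thm:lower} gives the
term $2\ln(1/\delta)/\eps$. It also forces $\eps t\to\infty$ as $\delta\to0$, so
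Proposition~\ref{prop:spike} applies and gives the term $1/(\eps\delta)$ for $\widetilde X$.
Finally, let $\eta\to0$.
\end{proof}

\end{document}
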